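# A doubly logarithmic integrality gap for single-source unsplittable flow in lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized flows in which one source must serve each of $k$ sinks along a single path, in networks with no flow-generating cycles. The problem contains both single-source unsplittable flow and makespan scheduling on unrelated machines. Its natural relaxation lets a sink split its demand among paths each of which could carry the whole demand. We prove that every solution of this relaxation can be replaced by an unsplittable flow with congestion $O(\log\log k)$ and at most a constant times the cost. Randomized rounding gives congestion $O(\log m/\log\log m)$ on $m$ arcs. Our bound is nearly tight: some acyclic networks require congestion $\Omega(\log\log k/\log\log\log k)$. The upper bound is an existence theorem. It lets us estimate the minimum congestion within a factor $O(\log\log k)$ in polynomial time, but it does not find the paths. Finally, unless P = NP, the problem has no constant-factor approximation, although both of the special cases above do.

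## 1. Introduction

In a generalized network, each arc $e$ has a capacity $u(e)>0$, a cost $c(e)\ge0$ and a *gain factor* $\gamma(e)>0$ that multiplies the flow passing through it. For an arc $e$ of a path $P$, let $\gamma_P(e)$ be the reciprocal of the product of the gains of $e$ and all later arcs. To deliver $d$ units along $P$, we must send $d\gamma_P(e)$ units into $e$. We call this amount the *load* that the path puts on $e$, and it costs $c(e)$ per unit. All paths are simple, and parallel arcs are allowed. We consider the following problem.

**Unsplittable generalized flow:** *Given a source $s$ and sinks $t_1,\dots,t_k\neq s$ with demands $d_j>0$, choose one $s$-$t_j$ path for each $j$ so as to minimize the congestion, which is the largest ratio of the total load on an arc to its capacity.*

This models orders that must each follow one production or delivery route, when routes differ in their yield. With unit gains it is the single-source unsplittable flow problem. It also contains scheduling on unrelated machines. Join $s$ to each machine by an arc of gain and capacity one, and join machine $i$ to job $j$ by an arc of gain $1/p_{ij}$ and large capacity. With unit demands, the congestion is the makespan.

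Call an $s$-$t_j$ path $P$ *admissible* if $d_j\gamma_P(e)\le u(e)$ for all $e\in P$, and let $\mathcal P_j$ be the set of these paths. A flow of congestion at most one uses only admissible paths. This gives the following relaxation.

$$
\begin{aligned}
\forall j:&\quad \sum_{P\in\mathcal P_j}x_j(P)=1\\
\forall e:&\quad \sum_j\ \sum_{P\in\mathcal P_j:\,e\in P} d_j\gamma_P(e)\,x_j(P)\le u(e)\\
&\quad x\ge0.
\end{aligned}\tag{P}
$$

We determine, up to a factor $O(\log\log\log k)$, the worst-case congestion needed when (P) is feasible. Throughout, the network has no *flow-generating cycle*, that is, no cycle whose gains multiply to more than one. We write $n$ and $m$ for the numbers of nodes and arcs, and assume $k\ge4$.

### 1.1. Previous work

Fleischer and Wayne [10] solve path formulations of generalized flow by repeated generalized shortest path computations. For networks with no flow-generating cycles, their multicommodity approximation schemes matched the running times then known for unit gains. Fractional generalized flow now also has a strongly polynomial algorithm [6], and a high-accuracy algorithm that runs in nearly linear time on moderately dense graphs [11]. We ask whether gains remain this harmless when demands cannot be split.

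Both special cases suggest that they do. Kleinberg [13] introduced single-source unsplittable flow, and Kolliopoulos and Stein [14] improved his bounds. Dinitz, Garg and Goemans [7] showed that a unit-gain flow can be made unsplittable by adding at most the largest demand to each arc. They also gave a 5-approximation for congestion with arbitrary capacities. Kumar and Swamy [15] recently obtained a constant-factor cost guarantee with additive error proportional to the largest demand. For unrelated machines, Lenstra, Shmoys and Tardos [17] round (P) with congestion 2.

For arbitrary gains, the best bound we know of is $O(\log m/\log\log m)$, from the randomized rounding of Raghavan and Thompson [18]. This method makes no use of the common source. With many sources its bound is tight [16], and nearly matching hardness results are known [4].

### 1.2. Our contributions

We show that if (P) is feasible, then there is an unsplittable flow of congestion $O(\log\log k)$ whose cost is at most a constant times the fractional cost. For any $0<\epsilon\le1$, at the price of a factor $1/\epsilon$ in both bounds, no single sink loads an arc beyond $1+\epsilon$ times its capacity. This has a consequence for ordinary networks: a fractional single-source routing of unit demands on short paths can be made integral with stretch $1+\epsilon$ and congestion $O(\epsilon^{-1}\log\log k)$, provided capacities are at least one.

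We also construct acyclic networks in which (P) is feasible but every unsplittable flow has congestion $\Omega(\log\log k/\log\log\log k)$. A variant shows that approximating the congestion within any constant factor is NP-hard. Thus the approximation algorithms of [7] and [17] have no common constant-factor generalization unless P = NP. Figure 1 compares the bounds.

| Setting | Congestion that suffices | Congestion that can be needed |
|---|---|---|
| One source, unit gains | $O(1)$ [7] | $\Omega(1)$ |
| Unrelated machines | $2$ [17] | $\Omega(1)$ |
| **One source, no flow-generating cycles** | $O(\log\log k)$ | $\Omega(\log\log k/\log\log\log k)$ |
| Many sources, unit gains | $O(\log m/\log\log m)$ [18] | $\Omega(\log m/\log\log m)$ [16] |

**Fig. 1.** Congestion of unsplittable flows when the admissible-path relaxation is feasible. The third row is new.

With unit gains, two equal demands that meet at a node can exchange the rest of their paths. With gains, demands that meet are at best nearly equal, and the errors from repeated exchanges multiply. Our lower bound forces this to happen.

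For the upper bound, we associate with each length function $O(\log k)$ classes of generalized shortest paths. Within a class, exchanges are safe. A demand changes class only $O(\log\log k)$ times, under a rule that leaves few classes competing for any arc. Packing algorithms such as those of [10] average over many length functions, which would add up the rounding errors of all of them. We instead obtain a single length function from a fixed point theorem.

As with the configuration LP bounds of [2, 8] for max-min allocation, this yields an efficient estimate of the optimum. Finding paths of congestion $O(\log\log k)$ in polynomial time remains open.

## 2. Preliminaries

### 2.1. Jobs and multipliers

It is convenient to follow each demand from its sink back to the source. Reverse every arc $e$, give it the *multiplier* $\mu(e)=1/\gamma(e)$, and replace its capacity and cost by $\gamma(e)u(e)$ and $c(e)/\gamma(e)$.

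Sink $j$ becomes a *job* that starts at $t_j$ with *size* $d_j$ and travels to $s$. A job loads an arc by its size at the tail, and its size is then multiplied by $\mu(e)$. Writing $\mu_P(e)$ for the product of the multipliers before $e$ on $P$, the load is $d_j\mu_P(e)$. Congestion, cost and admissibility are unchanged, and the transformation is reversible.

We use this *job form* from now on. We delete all arcs that leave $s$ and all nodes that cannot reach $s$.

### 2.2. Lossy networks

Let $\pi(v)$ be the least product of multipliers on a path from $v$ to $s$. Since there are no flow-generating cycles, $\pi(v)\le\mu(e)\pi(w)$ for every arc $e=(v,w)$. Multiply all sizes at $v$ by $\pi(v)$, and rescale capacities and costs accordingly. The multiplier of $e$ becomes $\mu(e)\pi(w)/\pi(v)\ge1$. This is the usual relabeling to a lossy network [10, 20].

Once $\mu\ge1$, deleting a cycle from a job's walk increases none of its loads. So it suffices to route jobs on walks.

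### 2.3. Networks with gains one and one half

For a vector $f$ on the arcs of a network, the *excess* $\mathrm{ex}_f(v)$ is the amount arriving at $v$, after gains, minus the amount leaving $v$. When no gains are specified, they equal one. We write $t_+=\max\{t,0\}$.

The following lemma separates jobs by size, an idea used for unit gains in [14].

**Lemma 1.** *Consider an acyclic network with gains in $\{1,\frac12\}$ and a root $s$. Suppose $b(v)$ jobs start at each node $v\ne s$, and $f\ge0$ satisfies $b(v)+\mathrm{ex}_f(v)\le0$ at these nodes. Give each job an initial weight of one, which is multiplied by the gain of each arc it crosses. Then the jobs can be routed to $s$ in the support of $f$ so that the total weight entering each arc $e$ is at most $f(e)+2$.*

*Proof.* Let each job walk randomly until it reaches $s$, choosing outgoing arcs in proportion to $f$. By the hypothesis, every other node that it reaches has positive outflow. By induction in topological order, the expected weight entering $e$ is at most $f(e)$.

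Let $\bar n(e,r)$ be the expected number of jobs that enter $e$ with weight $2^{-r}$. These numbers form an ordinary flow with integral supplies on the pairs $(v,r)$, with all pairs $(s,r)$ merged into one sink. Hence there is an integral flow with the same supplies that is bounded by $\lceil\bar n\rceil$. Decompose it into paths. The weight entering $e$ is at most $\sum_{r\ge0}2^{-r}(\bar n(e,r)+1)\le f(e)+2$. □

## 3. Gathering small changes in size

In Sect. 4, a job's size will shrink, relative to a suitable scale, by a factor $1-a(e)$ on arc $e$. The numbers $a(e)$ may be tiny. We cannot round them arc by arc, because the errors would accumulate along a path. In this section we gather them into subpaths on which the relative size at least halves, using few subpaths through each arc.

The subpaths are cut from an integral flow. Some flow is left over wherever a path of that integral flow ends. The next lemma provides a way to carry it to nodes that have excess.

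**Lemma 2.** *For every vector $y\ge0$ on the arcs of a digraph, there are an integral vector $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$ and a vector $g$ with $0\le g\le4\lceil y\rceil$ such that, at every node,*
$$(\mathrm{ex}_z)_++\mathrm{ex}_g\le4(\mathrm{ex}_y)_+ .$$

*Proof.* While the non-integral arcs contain an undirected cycle, push flow around it until one of them becomes integral. This preserves all excesses, and keeps each arc between its original floor and ceiling. So we may assume that the non-integral arcs form a forest. Root each of its trees, regarding isolated nodes as roots.

We round from the leaves upward. Let $q(v)$ be the excess at $v$ just after all arcs joining $v$ to its children have been rounded. If $v$ is a root, then $q(v)=\mathrm{ex}_z(v)$. Otherwise, the two roundings of its parent arc give $v$ excess $\lfloor q(v)\rfloor$ and $\lceil q(v)\rceil$. If $0<q(v)<\frac12$, call $v$ *light* and choose excess zero. In all other cases choose $\lceil q(v)\rceil$. Every node that is not light then satisfies $\mathrm{ex}_z(v)_+\le2q(v)_+$.

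Rounding the parent arc of a light node $w$ raises the parent's excess by $q(w)$. Rounding any other parent arc lowers it. Thus $q(v)\le\mathrm{ex}_y(v)+S(v)$, where $S(v)$ is the sum of $q(w)$ over the light children $w$ of $v$.

Let $\xi$ be the signed flow that sends $2q(w)$ to each light node $w$ from its parent, along the tree arc $e$ joining them. If $e$ enters $w$, the fractional part of $y(e)$ is $q(w)$. If $e$ leaves $w$, it is $1-q(w)>q(w)$. Hence $|\xi|\le2y$. At every node, light or not,
$$\mathrm{ex}_z(v)_++\mathrm{ex}_\xi(v)\le2q(v)_+-2S(v)\le2\,\mathrm{ex}_y(v)_+ .$$
Now take $g=2y+\xi$. □

Given numbers $a(e)\in[0,1]$, a *shortcut* is a new arc of gain $\frac12$ that represents a path $Q$ with $\sum_{e\in Q}a(e)\ge1$ and has the same ends as $Q$. Note that $\prod_{e\in Q}(1-a(e))\le\frac12$. We say that the shortcut *covers* the arcs of $Q$. An original arc has gain one and covers itself.

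**Lemma 3.** *Let $y\ge0$ be a vector on the arcs of an acyclic digraph, and let $a(e)\in[0,1]$. We can add shortcuts, at most $\lceil y(e)\rceil$ of which cover each arc $e$, and find $f\ge0$ on the enlarged network, so that the arcs covering $e$ carry at most $6\lceil y(e)\rceil$ in total, and at every node $v$,*
$$\mathrm{ex}_f(v)\le4\,\mathrm{ex}_y(v)_+-\frac15\sum_{e\text{ into }v}a(e)\lfloor y(e)\rfloor .$$

*Proof.* Take $z$ and $g$ from Lemma 2. Decompose $z$ into unit paths, exactly $\mathrm{ex}_z(v)_+$ of which end at each node $v$. Cut each path greedily into *segments* whose $a$-sum lies in $[1,2)$, followed by a possibly empty *remainder* whose $a$-sum is less than one. Add a shortcut for every segment.

Define a flow along each path as follows. For each arc $e$, withdraw $a(e)/5$ at its head, and carry it on original arcs to the end of the piece containing $e$. All flow that reaches the end of a segment crosses the next piece, if there is one. It uses the shortcut if that piece is a segment, and original arcs if it is the remainder.

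Less than $\frac25$ is withdrawn in a segment, and each shortcut halves its flow. So at most $\frac45$ reaches the end of any segment, and at most one unit reaches the end of the path. At most two units pass over any arc of the path.

Let $f$ be the sum of these flows and $g$. The flow covering $e$ is at most $2z(e)+g(e)$, and
$$\mathrm{ex}_f(v)\le\mathrm{ex}_z(v)_++\mathrm{ex}_g(v)-\frac15\sum_{e\text{ into }v}a(e)z(e).$$
Lemma 2 completes the proof. □

## 4. Unsplittable flows of small congestion

Fix a solution $x$ of (P) and $0<\epsilon\le1$. After relabeling, multiply every multiplier by $(1+\epsilon)^{1/n}$ and every capacity by $1+\epsilon$. Now $\mu>1$, the solution $x$ is still feasible, and its cost has grown by a factor of at most $1+\epsilon$.

If this cost is positive, scale the arc costs so that it equals one. If it is zero, delete all arcs of positive cost and all nodes that can no longer reach $s$.

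Set
$$L=\lceil\log_2 2k\rceil,\qquad h=\lfloor\log_2L\rfloor+1,\qquad \delta=\frac{\epsilon}{h},\qquad \eta=\frac1{40h}.$$
Thus $h=O(\log\log k)$. We use *classes* $i=0,\dots,L$. Class $i$ has *budget* $\theta_i=2^i/(\epsilon k)$.

### 4.1. Generalized shortest paths with bottlenecks

A *length function* is a vector $l\ge0$ with $\sum_eu(e)l(e)=1$. Given $l$, put $p=l+c$. For each class define $F_i(s)=0$ and
$$F_i(v)=\min_{e=(v,w)}\ \max\Big\{\frac1{u(e)},\ \frac{p(e)}{\theta_i}+\mu(e)F_i(w)\Big\}.\tag{1}$$
This combines the recursions of [10] for generalized shortest paths and generalized maximum capacity paths. Informally, $1/F_i(v)$ is the largest size that class $i$ accepts at $v$.

To be precise, the *value* of a walk to $s$ is obtained by applying the maps $t\mapsto\max\{1/u(e),\,p(e)/\theta_i+\mu(e)t\}$ from its last arc to its first, starting at zero. We let $F_i(v)$ be the least value of a path from $v$. Each map is nondecreasing and at least $t$, so deleting a cycle never increases a value. Hence (1) holds. For $v\ne s$, the number $F_i(v)$ is positive, continuous in $l$, and nonincreasing in $i$.

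For $e=(v,w)$, let $a_i(e)=p(e)/(\theta_iF_i(v))$. Call $e$ *tight* for class $i$ if it attains the minimum in (1). A tight arc satisfies
$$0\le a_i(e)\le1,\qquad \frac1{F_i(v)}\le u(e),\qquad \mu(e)F_i(w)\le(1-a_i(e))F_i(v).\tag{2}$$
Since $\mu>1$, the tight arcs of each class form an acyclic graph.

Let $V_j$ be the minimum of $\sum_{e\in P}p(e)d_j\mu_P(e)$ over the admissible paths $P$ of job $j$. It is continuous in $l$, and averaging over $x$ gives $\sum_jV_j\le2$. Call class $i$ *suitable* for job $j$ if
$$V_j\le 2^i/k\le 1/k+2V_j .$$
The least $i$ that satisfies the first inequality is at most $L$ and is suitable. Any choice of suitable classes $i(j)$ satisfies
$$\sum_j\theta_{i(j)}\le5/\epsilon.\tag{3}$$

By induction on its number of arcs, a path $P$ has value at most $\max_{e\in P}\mu_P(e)/u(e)+\sum_{e\in P}p(e)\mu_P(e)/\theta_i$. So if $i$ is suitable for $j$, then
$$d_jF_i(t_j)\le1+V_j/\theta_i\le1+\epsilon.\tag{4}$$

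### 4.2. Changing class

Rounding class $i$ will add about $1/F_i(v)$ to the load of each arc $(v,w)$ that it uses. Summed over all classes, this could be $\Theta(\log k)$ times the capacity. We therefore move a job to a lower class when that class accepts nearly the same size. To limit the number of moves, we arrange the classes dyadically, as in a binary indexed tree [9].

The *height* $\nu(i)$ of class $i\ge1$ is the exponent of the largest power of two dividing $i$. Set $\nu(0)=h$, which exceeds all other heights. For $v\ne s$, define
$$\Phi_i(v)=(1+\delta)^{-\nu(i)}F_i(v).$$
Write $i'\prec i$ if $i'<i$ and $\nu(i')>\nu(i)$. Class $i$ is *active* at $v$ if $\Phi_i(v)\le\Phi_{i'}(v)$ for all $i'\prec i$.

The *class network* $N(l)$ has a node for each job, a node $(v,i)$ for each $v\ne s$ and each class $i$, and the root $s$. We identify every pair $(s,i)$ with $s$, and put $\Phi_i(s)=0$. There are three kinds of arcs.

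* An *entry arc* leads from job $j$ to $(t_j,i)$ if $i$ is suitable for $j$.
* A *transfer arc* leads from $(v,i)$ to $(v,i')$ if $v\neq s$, $i'\prec i$ and $\Phi_{i'}(v)\le\Phi_i(v)$.
* A *copy* of $e=(v,w)$ leads from $(v,i)$ to $(w,i)$ if $i$ is active at $v$ and $e$ is tight for $i$.

This network is acyclic, and every node other than $s$ has an outgoing arc. Each possible arc is present for a closed set of length functions.

**Lemma 4.** *For every $l$ and every arc $e=(v,w)$, the sum of $1/F_i(v)$ over the classes that contain a copy of $e$ is at most $5h\,u(e)/\epsilon$.*

*Proof.* We omit the argument $v$. We claim that any two active classes $i<i''$ satisfy
$$2\log_{1+\delta}(F_i/F_{i''})\ge1+\nu(i)-\nu(i'').\tag{5}$$
There are three cases.

* If $\nu(i)<\nu(i'')$, the right side is at most zero, while $F_i\ge F_{i''}$.
* If $\nu(i)>\nu(i'')$, then $i\prec i''$. Since $i''$ is active, the logarithm is at least $\nu(i)-\nu(i'')\ge1$.
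* If the heights are equal, both classes are odd multiples of $2^{\nu(i)}$. Then $i'=i+2^{\nu(i)}$ satisfies $i'\prec i''$, so $F_i\ge F_{i'}\ge(1+\delta)F_{i''}$.

This proves (5).

List the classes that contain a copy of $e$ as $i_0>i_1>\cdots$. Adding (5) over consecutive pairs gives $F_{i_r}\ge(1+\delta)^{(r-h)/2}F_{i_0}$. By (2), each $1/F_{i_r}$ is at most $u(e)$. The sum is therefore at most
$$u(e)\Big(h+\sum_{r\ge0}(1+\delta)^{-r/2}\Big)\le u(e)\Big(h+\frac4\delta\Big)\le\frac{5h}{\epsilon}\,u(e).\qquad\square$$

### 4.3. Choosing the length function

For a vector $y$ on $N(l)$, let $y_i(e)$ be its value on the copy of $e$ in class $i$, or zero if there is no such copy. Define
$$A_i(v)=\sum_{e\text{ into }v}a_i(e)\,(y_i(e)-1)_+ .$$
We look for a flow that loses $\eta A_i(v)$ units at $(v,i)$. This loss is small enough to be realized by shortcuts. It is also large enough to bound the total length that the flow pays for.

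We use Kakutani's theorem [12]: a set-valued map from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 5.** *There are a length function $l$ and a vector $y\ge0$ on $N(l)$ such that one unit leaves each job node, $\mathrm{ex}_y(v,i)=\eta A_i(v)$ for all $v\ne s$ and all $i$, and every arc $e=(v,w)$ satisfies*
$$\sum_i\frac{\lceil y_i(e)\rceil}{F_i(v)}\le\frac{210\,h}{\epsilon}\,u(e).$$

*Proof.* Consider all pairs $(l,y)$ in which $l$ is a length function and $y$ assigns a number in $[0,k]$ to every possible arc of the class network. They form a compact convex set. For such a pair and $e=(v,w)$, put
$$o(e)=\sum_i\frac{(y_i(e)-1)_+}{F_i(v)} .$$
Let $\rho(t)=(t-1)_+/\max\{t,1\}$. Map $(l,y)$ to the set of pairs $(l',y')$ with the following two properties.

1. The length function $l'$ maximizes $\sum_el'(e)o(e)$.
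2. The vector $y'$ is supported on $N(l)$ and sends one unit out of each job node. It conserves flow at each $(v,i)$ with $v\neq s$, when the copy of $e$ in class $i$ has gain $1-\eta a_i(e)\rho(y_i(e))$ and all other arcs have gain one.

Here $F_i$ and $a_i$ are computed from $l$. On $N(l)$ the gains lie in $(0,1]$. Pushing flow forward in topological order therefore produces such a $y'$, with all entries at most $k$. So the image is nonempty, and it is clearly convex.

The graph of the map is closed. Indeed, all coefficients are continuous in $(l,y)$. Moreover, an arc that carries positive flow in the limit of a convergent sequence is present for all late terms, and hence is present in the limit.

Let $(l,y)$ be a fixed point. Since $t\rho(t)=(t-1)_+$, the vector $y$, regarded as an ordinary flow, has the stated excesses.

Let $I_i$ be the flow entering class $i$ on entry and transfer arcs, and let $T_i$ be the flow leaving it on transfer arcs. The class loses $\eta A_i(v)$ at each $v\ne s$ and sends at least $\eta A_i(s)$ into $s$. Thus
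$$\eta\sum_ea_i(e)(y_i(e)-1)_+\le I_i-T_i .$$
Multiply by $\theta_i$ and sum over $i$. The left side becomes $\eta\sum_ep(e)o(e)$. On the right, each transfer arc contributes a nonpositive amount, because it leads to a smaller budget. By (3), the entry arcs contribute at most $5/\epsilon$.

By the first property of the fixed point,
$$\max_e\frac{o(e)}{u(e)}=\sum_el(e)o(e)\le\sum_ep(e)o(e)\le\frac5{\epsilon\eta}=\frac{200\,h}{\epsilon}.$$
Finally, $\lceil t\rceil\le(t-1)_++2$. Apply this to the classes with $y_i(e)>0$ and use Lemma 4. □

### 4.4. Rounding

It remains to realize the losses by shortcuts and to apply Lemma 1.

**Theorem 1.** *Suppose the network has no flow-generating cycles, $x$ is a solution of (P), and $0<\epsilon\le1$. Then there is an unsplittable flow of congestion $O(\epsilon^{-1}\log\log k)$ whose cost is $O(\epsilon^{-1})$ times the cost of $x$, and in which no single sink loads any arc $e$ by more than $(1+\epsilon)u(e)$.*

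*Proof.* Take $l$ and $y$ from Lemma 5. For each class, apply Lemma 3 to $y_i$ and $a_i$ on the support of $y_i$. Add the resulting shortcuts to class $i$, let $f_i$ be the resulting flow, and put $g_i=y_i+10\eta f_i$.

Fix $v\ne s$. Let $I$ be the flow entering $(v,i)$ on entry and transfer arcs, let $T$ be the flow leaving it on transfer arcs, and let $A=A_i(v)$. Then $\mathrm{ex}_{y_i}(v)=\eta A+T-I$. Since $\lfloor t\rfloor\ge(t-1)_+$ for $t\ge0$, and $40\eta=1/h\le1$,
$$\mathrm{ex}_{g_i}(v)\le(\eta A+T-I)+40\eta(\eta A+T)-2\eta A\le(1+1/h)T-I.\tag{6}$$

Let $\kappa_i=(1+1/h)^{\nu(i)}$, so that $1\le\kappa_i\le\exp(1)$. Put the flow $\kappa_ig_i$ in class $i$. Multiply $y$ by $\kappa_i(1+1/h)$ on the transfer arcs that leave class $i$, and keep $y$ on the entry arcs. A transfer raises the height, so each entry or transfer arc into class $i$ has been scaled by at most $\kappa_i$. By (6), the excess at every $(v,i)$ is now at most zero.

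Lemma 1 therefore gives a path for each job. The arcs covering $e$ in class $i$ number at most $2\lceil y_i(e)\rceil$, and they carry at most $\kappa_i(1+60\eta)\lceil y_i(e)\rceil\le7\lceil y_i(e)\rceil$. So the total weight entering them is at most $11\lceil y_i(e)\rceil$. Expanding the shortcuts gives each job a walk to $s$.

We now compare weights with true sizes. When a job is at $(v,i)$, let $R$ be its size times $\Phi_i(v)$. Initially $R\le1+\epsilon$, by (4). A transfer does not increase $R$. By (2), crossing $e$ in class $i$ multiplies $R$ by at most $1-a_i(e)$. In particular, crossing a shortcut at least halves $R$.

Hence a job that enters an arc or shortcut with weight $\omega$ has $R\le(1+\epsilon)\omega$ throughout it. Its load on each covered arc $e=(v,w)$ is at most
$$\frac{(1+\epsilon)(1+\delta)^h\,\omega}{F_i(v)}\le\frac{\exp(2\epsilon)\,\omega}{F_i(v)} .$$
By (2), this is at most $\exp(2\epsilon)u(e)$. Summing over jobs and classes and using Lemma 5, the total load on $e$ is $O(h/\epsilon)\,u(e)$.

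A job that crosses $e$ in class $i$ pays at most $p(e)$ times its size, which equals $\theta_i(1+\delta)^{\nu(i)}a_i(e)R$. On this arc $R$ decreases by at least $a_i(e)R$. Budgets never increase along the walk. So a job that starts in class $i(j)$ pays at most $\exp(2\epsilon)\theta_{i(j)}$ in all. By (3), the total cost is $O(1/\epsilon)$.

Finally, delete cycles from the walks and restore the original multipliers. Neither step increases a load. In terms of the original capacities, each job loads $e$ by at most $\exp(3\epsilon)u(e)$. Replacing $\epsilon$ by $\epsilon/5$ proves the theorem. □

## 5. Consequences

### 5.1. Estimating the minimum congestion

The relaxation (P) has exponentially many variables. It becomes a linear program of polynomial size once the multipliers are rounded.

**Theorem 2.** *For rational networks with no flow-generating cycles, the minimum congestion of an unsplittable flow can be estimated within a factor $O(\log\log k)$ in polynomial time.*

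*Proof.* Relabel so that $\mu\ge1$, and let $\beta=1+1/n$. Round each demand up to a power of $\beta$, and each multiplier up to a positive power of $\beta$. Loads on paths grow by a factor of at most $\beta^n<3$.

For a trial value $\lambda$, build an acyclic graph whose node $(v,r)$ represents a job of size $\beta^r$ at $v$. For each $e=(v,w)$ with $\beta^r\le\lambda u(e)$, include an arc from $(v,r)$ to $(w,r+\log_\beta\mu(e))$. Only polynomially many values of $r$ are reachable. Ask for one unit of ordinary flow from each job's starting node to the nodes $(s,r)$, such that the flows on the copies of each $e$, weighted by $\beta^r$, total at most $\lambda u(e)$.

Since cycles can be deleted from walks, this linear program is feasible exactly when (P) is feasible for the rounded instance with capacities $\lambda u$. Find the least power of two $\lambda$ for which it is feasible. There are polynomially many candidates. The minimum congestion is at least $\lambda/6$, and by Theorem 1 it is $O(\lambda\log\log k)$. □

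Unless P = NP, the assumption on cycles cannot be dropped here. Give every arc of an $n$-node digraph gain $M>1$ and capacity one, and feed its source through an arc of gain one and capacity $M^{1-n}$. A single unit demand has congestion one if there is a Hamiltonian path to its sink, and at least $M$ otherwise.

### 5.2. Serving most of the sinks

If a few sinks may be left out, then fewer classes are needed, and the bound no longer depends on the size of the instance.

**Theorem 3.** *Suppose the network has no flow-generating cycles, (P) is feasible, and $0<\zeta\le\frac14$. Then there is an unsplittable flow that serves all but at most $\zeta k$ sinks with congestion $O(\log\log(1/\zeta))$.*

*Proof.* Repeat Sect. 4 with $\epsilon=1$ and $L=\lceil\log_2(2/\zeta)\rceil$. Add to $N(l)$ an arc from job $j$ directly to $s$ whenever $V_j\ge2^L/k$. This condition is closed, and it holds for every job that has no suitable class. Jobs that take these arcs are not served. Since $\sum_jV_j\le2$, there are at most $\zeta k$ of them. □

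### 5.3. Length-bounded paths

Gains can record the length of a path, and the last guarantee of Theorem 1 then bounds that length.

**Theorem 4.** *Consider an ordinary digraph with nonnegative arc lengths and capacities $u\ge1$. Suppose a feasible fractional flow sends one unit from $s$ to each of $k$ sinks on paths of length at most $\Lambda>0$. Then, for $0<\epsilon\le1$, there is one path of length at most $(1+\epsilon)\Lambda$ to each sink such that every arc $e$ lies on $O(\epsilon^{-1}u(e)\log\log k)$ of these paths.*

*Proof.* Give an arc $e$ of length $t$ the gain $\exp(-t/\Lambda)$ and the capacity $3u(e)$. Join a new source to $s$ by $k$ parallel arcs of gain one and capacity $\exp(1)$. Using one new arc for each sink, the given flow yields a solution of (P).

Apply Theorem 1. A path of length $t$ loads its first arc by $\exp(t/\Lambda)\le(1+\epsilon)\exp(1)$, so $t\le(1+\epsilon)\Lambda$. Every path loads each of its arcs by at least one, which bounds the number of paths on an arc. □

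## 6. Lower bounds

We work in job form, with all demands equal to one and all capacities equal to two. Fix an integer $C\ge2$. We build networks in which some job must keep growing for as long as all loads stay below $C$. Each step uses nested intervals on a line, like those that Chuzhoy and Naor [5] use for machine minimization. A job may leave its interval early, but the multipliers make it larger when it does.

### 6.1. Forcing a job to grow

A *block* is an acyclic network with $N$ jobs and exactly $N$ nodes that have no outgoing arcs. These nodes are its *ports*, and one is assigned to each job.

A block is *fractionally feasible* if each job can be split among paths to its own port so that its size is at most two throughout and exactly one at the port, and every arc has fractional load at most two. It is *integrally feasible* if this can be done with one path per job. A block *forces* $\sigma$ if, whenever each job takes one path to any port and all loads are less than $C$, some job arrives with size at least $\sigma$.

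An *interval system* with $q$ levels consists of a directed path, called the *spine*, and a set of *tasks* partitioned into groups of equal size. Each task has a level in $\{1,\dots,q\}$ and a nonempty list of *intervals*, which are subpaths of the spine and inherit its level. We require that:

* all ends of intervals are distinct;
* if the right end of one interval lies inside another, then the first has the larger level;
* the spine ends at the last right end.

The system is *fractionally feasible* if each task can be split among its intervals so that every arc is covered at most once in total. It is *integrally feasible* if this can be done with one interval per task. It is *robust* if, whenever we pick one task from each group and one interval of each picked task, some arc lies in $q$ picked intervals.

We combine a block $B$ that has $N$ ports with a system whose groups have size $N$. Take one copy of $B$ for each group, and match its ports with the tasks of that group. Give the spine unit multipliers, and create a new port for each task. Let
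$$b_i=\Big(1+\frac1{2q}\Big)^{q-i}\in[1,2].$$
For each interval of a task of level $i$, add two arcs. The first has multiplier $b_i$ and leads from the task's old port to the left end. The second has multiplier $1/b_i$ and leads from the right end to the task's new port. The result is a block $B'$.

**Lemma 6.** *If $B$ and the system are both fractionally feasible, or both integrally feasible, then so is $B'$. If $B$ forces $\sigma$, the system is robust, and $q\sigma\ge C$, then $B'$ forces $\sigma(1+\frac1{2q})$.*

*Proof.* For feasibility, continue each job through the intervals of its task. It has size $b_i\le2$ on the spine and size one at its new port.

Now consider a routing in $B'$ with all loads less than $C$. Each copy of $B$ delivers a job of size at least $\sigma$ to the old port of some task. Pick one such job from each copy. Each of them enters the spine at the left end of an interval of that task.

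If all picked jobs travel their whole intervals, then by robustness some arc has load at least $q\sigma\ge C$. So one of them, which entered an interval of level $i$, leaves the spine early. It does so at the right end of an interval of some level $i'>i$. It reaches a port with size at least $\sigma b_i/b_{i'}\ge\sigma(1+\frac1{2q})$. □

Start with the block consisting of one node and one job, which forces $\sigma_0=1$. While $\sigma_r<C$, apply the construction with $q_r=\lceil C/\sigma_r\rceil\le C$ levels, and set $\sigma_{r+1}=\sigma_r(1+\frac1{2q_r})$. Since $q_r\le2C/\sigma_r$,
$$\frac1{\sigma_{r+1}}\le\frac1{\sigma_r}-\frac1{4C+\sigma_r}\le\frac1{\sigma_r}-\frac1{5C}.$$
So the process stops after at most $5C$ rounds. Finally, join every port to $s$ by an arc of multiplier one. Lemma 6 gives the following.

**Lemma 7.** *The resulting network is acyclic. If all the interval systems are fractionally feasible, then (P) is feasible. If all are integrally feasible, then there is an unsplittable flow of congestion at most one. If all are robust, then every unsplittable flow has congestion at least $C/2$.*

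### 6.2. The integrality gap

A complete tree of intervals is both robust and fractionally feasible.

**Theorem 5.** *For every sufficiently large $k$, there is an acyclic network with $k$ sinks in which (P) is feasible and every unsplittable flow has congestion $\Omega(\log\log k/\log\log\log k)$.*

*Proof.* Given $q$ and $N$, start with one group of $N$ tasks at level one. Give every task $q$ intervals, keeping all intervals of the same level disjoint. Inside each interval of level $i<q$, place the intervals of a new group at level $i+1$.

Weight $1/q$ on every interval shows that this system is fractionally feasible. Following the picked intervals from level one inward shows that it is robust. It has at most $(qN)^q$ tasks.

The number $N_r$ of jobs after $r$ rounds therefore satisfies $CN_{r+1}\le(CN_r)^{C+1}$. The final number of jobs is at most $C^{(C+1)^{5C}}$. Choose the largest $C$ for which this is at most $k$, so that $C=\Omega(\log\log k/\log\log\log k)$. Add jobs with private arcs to $s$ until there are exactly $k$, and apply Lemma 7. □

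### 6.3. Hardness of approximation

We use the following consequence of the PCP theorem [1] and parallel repetition [19]. For every $C$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two kinds of systems of constraints, each constraint involving two distinct variables from a set $X$.

* *Yes:* some assignment $\alpha:X\to\Sigma$ satisfies all constraints.
* *No:* whenever each variable is given a list of at most $C$ values, some constraint is satisfied by no pair of values from its two lists.

Soundness below $1/C^2$ implies the second condition, as one sees by choosing a random value from each list. Barto and Kozik [3] give a direct proof of this list version.

**Theorem 6.** *For every constant $\lambda>1$, it is NP-hard to distinguish acyclic networks that have an unsplittable flow of congestion at most one from those in which every unsplittable flow has congestion at least $\lambda$.*

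*Proof.* Let $C=\lceil2\lambda\rceil$. Given a nonempty system of constraints, $q\le C$ and $N$, we build an interval system that is integrally feasible in the Yes case and robust in the No case.

Each interval of level $i$ has a *label* $(\mathbf x,S)$, where $\mathbf x\in X^{q-i}$, $S\subseteq\Sigma^{q-i}$ and $|S|\le i$. Begin with disjoint auxiliary intervals of level zero, one with label $(\mathbf x,\emptyset)$ for each $\mathbf x\in X^q$. They belong to no task and serve only to position the other intervals.

Two intervals $J,J'$ of level $i-1$ *clash* if their labels have the form $((x,\mathbf x),S)$ and $((x',\mathbf x),S')$, and some constraint on $x,x'$ is satisfied by no pair of first coordinates of members of $S$ and $S'$. For each clashing pair, create a group of $N$ tasks of level $i$.

Each of these tasks receives, for each $\mathbf a\in\Sigma^{q-i}$, one new interval strictly inside $J$ and one strictly inside $J'$. The interval inside $J$ has label $(\mathbf x,\bar S\cup\{\mathbf a\})$, where $\bar S$ is obtained from $S$ by deleting first coordinates. The interval inside $J'$ is labeled in the same way from $S'$. All intervals of level $i$ are placed disjointly.

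In the Yes case, we schedule the tasks level by level. We maintain that no arc is covered twice. We also maintain that, after level $i$, a level-$i$ interval with label $(\mathbf x,S)$ is entirely uncovered whenever $\alpha(\mathbf x)\notin S$.

Since $\alpha$ satisfies all constraints, at least one member of each clashing pair is uncovered. Each task of its group takes the interval inside that member with $\mathbf a=\alpha(\mathbf x)$. So no arc is covered twice. If a new interval has $\alpha(\mathbf x)\notin\bar S\cup\{\mathbf a\}$, then its parent was uncovered and the interval itself was not chosen. This proves integral feasibility.

In the No case, pick one task from each group and one interval of each picked task. We claim that for every $i$ and every $\mathbf x\in X^{q-i}$, some level-$i$ interval whose label begins with $\mathbf x$ lies within $i$ picked intervals. This is trivial for $i=0$.

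For $i\ge1$, fix $\mathbf x$. For each variable $x$, take the interval $J_x$ of level $i-1$ that the claim provides for $(x,\mathbf x)$. The first coordinates in their labels form lists of at most $C$ values. Hence two of these intervals, $J_x$ and $J_{x'}$, clash. The interval picked from their group lies inside one of them, and its label begins with $\mathbf x$. This proves the claim, and the case $i=q$ is robustness.

If level $i-1$ has $M$ intervals, then level $i$ has at most $2M^2N|\Sigma|^q$. For fixed $C$, the system therefore has size polynomial in $N$ and $|X|$. There are at most $5C$ rounds, so the whole network can be built in polynomial time. Lemma 7 completes the proof. □
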